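# The oracle complexity of Euclidean proximal steps in non-Euclidean convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent with Moreau smoothing combines two geometries, since the mirror map is adapted to the feasible set while the proximal points are Euclidean. We determine how much such proximal points can help. Consider a sum of a fixed number $m\ge2$ of convex functions, Lipschitz continuous in the $\ell_p$-norm, over the unit $\ell_p$-ball of $\mathbb R^n$. With $N\le n/32$ Euclidean proximal points or subgradients per summand, the best worst-case error of a deterministic method is
$$\min\Big\{N^{-1/\max\{2,p\}},\ \frac1N\Big(\frac nN\Big)^{|1/p-1/2|}\Big\},$$
up to a factor $O(\log n)$, for every $p\in[1,\infty]$. The first term is the rate of mirror descent with subgradients. The second is attained by a primal-dual cutting scheme. Consequently, the dimension-free speed-up that proximal steps provide for $p=2$ occurs for no other $p$. For $p>1$ we prove this for stochastic methods, too. On the simplex and on the cube the bounds already hold for a single function.

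**Keywords.** Mirror descent method, Moreau envelope, proximal oracle, lower complexity bounds, Steiner point, projective splitting

## 1 Introduction

Mirror descent [16, 2] adapts the subgradient method to the geometry of a problem. For a convex function that is Lipschitz continuous in the $\ell_p$-norm, it reaches on the unit $\ell_p$-ball an error of order $N^{-1/\max\{2,p\}}$ after $N$ steps, up to a logarithm of the dimension. This explains its use on large simplices, for instance in tomography [4, 6]. In high dimension no method that uses only local information does essentially better [16, 11].

Proximal points carry global information. For $p=2$, smoothing [17] converts them into the rate $1/N$, which Woodworth and Srebro [18] proved optimal for deterministic methods (see also [1]). For general $p$ the same approach gives $n^\theta/N$, where $\theta=|1/p-1/2|$.

Bitterlich and Grad [5] combine the two tools by running incremental mirror descent on smooth approximations of the summands. In their tomography experiment the mirror map is the entropy on the simplex, whereas the smoothing is the Euclidean Moreau envelope. Their rate is that of the subgradient scheme from [6], and the numerical gain they report is small. This suggests a question that, as far as we know, has not been asked. *What is a Euclidean proximal point worth when the problem is not Euclidean? Could another method extract more from it than from a subgradient?*

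The closest recent work concerns first-order oracles for problems whose feasible set and regularity are measured in different norms [8, 12, 13, 14]. There the mismatch lies in the problem. In our setting the problem has a single norm, and the mismatch lies in the oracle. Lower bounds for local oracles do not apply, because one proximal step with a large parameter nearly minimizes a summand.

In this paper we answer the question for all $p$. Section 3 gives a scheme with error $(n/N)^\theta/N$ up to a logarithm, which improves the classical smoothing bound by the factor $N^\theta$. Section 4 shows that no deterministic method can substantially beat the better of this scheme and mirror descent. Section 5 treats stochastic methods in polynomially large dimension. Section 6 considers the simplex, the cube and badly scaled Euclidean norms.

Our main contributions are the lower bounds for $p\neq2$ and the upper bound for $p>2$. For $p=1$ the exponent of the upper bound can also be obtained by applying the $\widetilde O(N^{-3})$ method of [13] to the Moreau envelopes, and we claim no novelty for that exponent when $p<2$.

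## 2 Preliminaries

We denote by $\|\cdot\|$ the Euclidean norm, by $B_p$ the closed unit ball of $\|\cdot\|_p$, and by $P_C$ the Euclidean projection onto a closed convex set $C$. Throughout, $1/p+1/q=1$ and
$$\theta:=|1/p-1/2|=|1/q-1/2|.$$
A vector with at most $d$ nonzero entries satisfies $\|x\|_s\le\|x\|_r\le d^{1/r-1/s}\|x\|_s$ for $1\le r\le s\le\infty$.

If $Z_1,\dots,Z_N$ are standard Gaussian variables, not necessarily independent, then Jensen's inequality and $\mathbb E e^{Z_k^2/4}=\sqrt2$ give
$$\mathbb E\max_{k\le N}Z_k^2\le4\log(2N).\tag{1}$$

**Definition 2.1.** A *query* to a convex function $f:\mathbb R^n\to\mathbb R$ is a pair $(w,\gamma)\in\mathbb R^n\times[0,\infty)$. Its *answer* is a triple $(z,f(z),\zeta)$ with
$$\zeta\in\partial f(z),\qquad z+\gamma\zeta=w.$$

For $\gamma>0$ the answer is unique: $z=\operatorname{Prox}_{\gamma f}(w)$, and $\zeta$ is the gradient at $w$ of the Moreau envelope of coefficient $\gamma$. For $\gamma=0$ one obtains a subgradient at $w$, according to a selection that is part of the instance. Neither $w$ nor $\gamma$ is required to be bounded.

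## 3 A primal-dual cutting scheme with Euclidean proximal steps

**Problem 3.1.** *We consider*
$$\min_{x\in C}\Big\{F(x):=\sum_{i=1}^mf_i(x)\Big\},$$
*where $C\subseteq B_p\subseteq\mathbb R^n$ is nonempty, closed and convex. Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $L_i$-Lipschitz continuous with respect to $\|\cdot\|_p$, with $L_i>0$ and $\sum_iL_i\le1$.*

A *method* knows $p$, $C$ and the $L_i$. It makes at most $N$ adaptively chosen queries to each summand and returns a point $\hat x\in C$. Its *error* is $F(\hat x)-\min_CF$, and only queries are counted. For given $C,L_1,\dots,L_m$, take the infimum of the worst-case error over all deterministic methods. We denote the supremum of this quantity over $C,L_1,\dots,L_m$ by $\mathcal E_p(n,m,N)$.

The usual estimates for smoothing involve the Euclidean radii of $C$ and of the sets of subgradients. We replace them by a smaller quantity.

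**Definition 3.2.** Let $G$ be a standard Gaussian vector in a Euclidean space. A *cover* of a compact convex set $K$ is a triple $(S,W,\rho)$, where $S$ is compact and convex, $W,\rho>0$, and
$$K\subseteq S+\rho B_2,\qquad \mathbb E\Big(\max_{a,a'\in S}\langle G,a-a'\rangle\Big)^2\le W^2.$$
The *size* of the cover is $\rho+W\sqrt{8\log(2N)/N}$. We write $r_N(K)$ for the infimum of the sizes of all covers of $K$.

The quantity $r_N$ is monotone and positively homogeneous, and $r_N(B_2)\le1$. By Minkowski's inequality, $r_N(K\times K')\le r_N(K)+r_N(K')$.

Fix a cover $(S,W,\rho)$ of a set $K_0$ and put $\sigma:=\rho^2/(2W)$. For a nonempty compact convex set $K\subseteq K_0$ define
$$\varphi_K(G):=\min\Big\{\sigma\langle G,a\rangle+\tfrac12\|b\|^2:\ a\in S,\ \|b\|\le\rho,\ a+b\in K\Big\}.\tag{2}$$
This function is concave and Lipschitz continuous. If $(a,b)$ is a minimizer, then $\sigma a$ is a supergradient of $\varphi_K$ at $G$, and $b$ is unique by strict convexity. Hence the minimizer $(a_K(G),b_K(G))$ is unique for almost every $G$, and $\nabla\varphi_K=\sigma a_K$ almost everywhere. The *centre* of $K$ is
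$$c(K):=\mathbb E\big(a_K(G)+b_K(G)\big)\in K.$$

This is a regularized Steiner point. The next lemma adapts the movement estimate of [7] to it. The use of movement estimates to bound oracle complexity is due to [14].

**Lemma 3.3.** *Let $K_0\supseteq K_1\supseteq\dots\supseteq K_N$ be nonempty compact convex sets. If the cover of $K_0$ has size $r$, then*
$$\sum_{k=1}^N\|c(K_k)-c(K_{k-1})\|\le\sqrt{2N}\,r.$$

*Proof.* Write $a_k,b_k$ for $a_{K_k}(G),b_{K_k}(G)$, and let $D_k:=\varphi_{K_k}(G)-\varphi_{K_{k-1}}(G)$. The pair $(a_k,b_k)$ is feasible in (2) for $K_{k-1}$. The optimality condition for that problem therefore gives
$$D_k\ge\tfrac12\|b_k-b_{k-1}\|^2\ge0.$$
By telescoping,
$$\sum_{k=1}^ND_k\le\Xi:=\sigma\max_{a,a'\in S}\langle G,a-a'\rangle+\frac{\rho^2}2,\qquad(\mathbb E\,\Xi^2)^{1/2}\le\sigma W+\frac{\rho^2}2=\rho^2.$$
Thus $\sum_k\|\mathbb Eb_k-\mathbb Eb_{k-1}\|^2\le2\rho^2$, and so $\sum_k\|\mathbb Eb_k-\mathbb Eb_{k-1}\|\le\rho\sqrt{2N}$.

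Gaussian integration by parts yields $\sigma(\mathbb Ea_k-\mathbb Ea_{k-1})=\mathbb E(D_kG)$. Choose deterministic unit vectors $e_k$ with $\|\mathbb E(D_kG)\|=\mathbb E(D_k\langle G,e_k\rangle)$. Since $D_k\ge0$, the Cauchy–Schwarz inequality and (1) give
$$\sigma\sum_{k=1}^N\|\mathbb Ea_k-\mathbb Ea_{k-1}\|\le\mathbb E\Big(\Xi\max_k|\langle G,e_k\rangle|\Big)\le2\rho^2\sqrt{\log(2N)}.$$
The total movement is therefore at most $\rho\sqrt{2N}+4W\sqrt{\log(2N)}=\sqrt{2N}\,r$. □

Let $U_i$ be a compact convex set containing all subgradients of $f_i$. In Problem 3.1 one can take $U_i=L_iB_q$. Choose weights $\pi_i>0$ with $\sum_i\pi_i=1$ and set
$$U:=\prod_{i=1}^m\pi_i^{-1/2}U_i.$$
For $\gamma>0$ put $\gamma_0:=\gamma$ and $\gamma_i:=\gamma/\pi_i$, $i=1,\dots,m$. We endow $(\mathbb R^n)^{m+1}$ with the Euclidean norm
$$\|(x,u_1,\dots,u_m)\|_\gamma^2:=\frac1\gamma\|x\|^2+\sum_{i=1}^m\gamma_i\|u_i\|^2.$$
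Covers and centres in the following algorithm refer to this norm. Its cuts use the separators of projective splitting [9], and its output comes from an accuracy certificate in the sense of [15].

**Algorithm 3.4**

> Choose $\varepsilon>0$, $\gamma>0$ and a cover of $K_0:=C\times U_1\times\dots\times U_m$.
>
> **for all** $k\ge1$ **do**
>
> 1. Set $(x,u_1,\dots,u_m):=c(K_{k-1})$ and $u_0:=-\sum_{i=1}^mu_i$.
> 2. Set $z_{0,k}:=P_C(x+\gamma_0u_0)$ and $z_{i,k}:=\operatorname{Prox}_{\gamma_if_i}(x+\gamma_iu_i)$ for $i=1,\dots,m$.
> 3. Set $\zeta_{i,k}:=u_i+(x-z_{i,k})/\gamma_i$ for $i=0,\dots,m$, and define
> $$A_k(\xi,\eta):=\sum_{i=0}^m\langle\zeta_{i,k},z_{i,k}-\xi\rangle+\sum_{i=1}^m\langle\eta_i,z_{0,k}-z_{i,k}\rangle.$$
> 4. Set $K_k:=\{(\xi,\eta)\in K_{k-1}:A_k(\xi,\eta)\ge\varepsilon\}$.
> 5. If $K_k=\emptyset$, choose $\lambda_1,\dots,\lambda_k\ge0$ with sum $1$ and $\max_{K_0}\sum_j\lambda_jA_j<\varepsilon$. Return $\hat x:=\sum_j\lambda_jz_{0,j}$.
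>
> **end for**

The weights in step 5 exist by the minimax theorem, since $K_k=\emptyset$ means that $\max_{K_0}\min_{j\le k}A_j<\varepsilon$.

**Theorem 3.5.** *Let $C$ be nonempty, compact and convex, and let $\varepsilon>4r_N(C)r_N(U)/N$. There are $\gamma>0$ and a cover of $K_0$, independent of the functions $f_i$, for which Algorithm 3.4 stops after at most $N$ iterations with error less than $\varepsilon$.*

*Proof.* With respect to $\|\cdot\|_\gamma$, the set $K_0$ is linearly isometric to $\gamma^{-1/2}C\times\gamma^{1/2}U$. Moreover,
$$\inf_{\gamma>0}\big(\gamma^{-1/2}r_N(C)+\gamma^{1/2}r_N(U)\big)^2=4r_N(C)r_N(U).$$
We can therefore choose $\gamma$ and a cover whose size $r$ satisfies $r^2<N\varepsilon$.

Consider iteration $k$ and an arbitrary point $(\xi,\eta)$. Put $d_i:=z_{i,k}-x$ for $i\ge0$, $e_i:=\eta_i-u_i$ for $i\ge1$, and $e_0:=-\sum_{i\ge1}e_i$. Using $\sum_{i=0}^mu_i=0$ and completing squares, we obtain
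$$A_k(\xi,\eta)=\sum_{i=0}^m\frac{\langle d_i,\xi-x-\gamma_ie_i\rangle-\|d_i\|^2}{\gamma_i}\le\sum_{i=0}^m\frac{\|\xi-x-\gamma_ie_i\|^2}{4\gamma_i}.$$
The mixed terms on the right cancel because $\sum_{i=0}^me_i=0$. Furthermore, $\sum_{i=0}^m1/\gamma_i=2/\gamma$, and $\gamma_0\|e_0\|^2\le\sum_{i\ge1}\gamma_i\|e_i\|^2$ by the Cauchy–Schwarz inequality. Hence
$$A_k(\xi,\eta)\le\tfrac12\|(\xi,\eta)-c(K_{k-1})\|_\gamma^2.\tag{3}$$
If $K_k\ne\emptyset$, applying (3) at $c(K_k)$ shows that the centre moves by at least $\sqrt{2\varepsilon}$. If $K_N$ were nonempty, Lemma 3.3 would give $N\sqrt{2\varepsilon}\le\sqrt{2N}\,r$, contradicting $r^2<N\varepsilon$. So the algorithm stops within $N$ iterations.

To estimate the error, let $\xi\in C$, choose $\eta_i\in\partial f_i(\hat x)\subseteq U_i$, and put $\bar z_i:=\sum_j\lambda_jz_{i,j}$. The vector $\zeta_{0,j}$ is normal to $C$ at $z_{0,j}$, and $\zeta_{i,j}\in\partial f_i(z_{i,j})$ for $i\ge1$. By convexity,
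$$\varepsilon>\sum_j\lambda_jA_j(\xi,\eta)\ge\sum_{i=1}^m\big(f_i(\bar z_i)-f_i(\xi)+\langle\eta_i,\hat x-\bar z_i\rangle\big)\ge F(\hat x)-F(\xi).\qquad\square$$

For $p\neq2$, one of the balls $B_p$ and $B_q$ has a small value of $r_N$. This leads to the following estimate.

**Corollary 3.6.** *Let $1\le N\le n$. Set $m_p:=1$ for $p\le2$ and $m_p:=m$ for $p>2$. Then*
$$\mathcal E_p(n,m,N)\le\frac{52}N\Big(\frac{m_p\,n\log^2(2n)}N\Big)^\theta.$$

*Proof.* Put $r:=\min\{p,q\}$, $\ell:=\log(2n)$ and $\pi_i:=L_i/\sum_jL_j$. Then $U\subseteq\prod_i\sqrt{\pi_i}B_q$.

Separating the entries of modulus larger than $\kappa>0$ from the others shows that
$$B_r\subseteq\kappa^{1-r}B_1+\kappa^{1-r/2}B_2.$$
By (1), $\mathbb E(2\|G\|_\infty)^2\le16\ell$. Since $\sum_i\sqrt{\pi_i}\le\sqrt m$, the set $\prod_i\sqrt{\pi_i}B_r$ has a cover with $\rho=\kappa^{1-r/2}$ and $W=4\sqrt{m\ell}\,\kappa^{1-r}$. The choice $\kappa^r=m\ell^2/N$ gives
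$$r_N\Big(\prod_{i=1}^m\sqrt{\pi_i}B_r\Big)\le(1+8\sqrt2)\Big(\frac{m\ell^2}N\Big)^\theta\le13\Big(\frac{m\ell^2}N\Big)^\theta.\tag{4}$$

For $p\le2$, apply (4) with a single factor to $C$, and use $U\subseteq n^\theta B_2$. For $p>2$, apply (4) to $U$, and use $C\subseteq n^\theta B_2$. The assertion follows from Theorem 3.5. □

## 4 A matching lower bound for deterministic methods

The classical hard function $\max_j\langle u_j,x\rangle$, with orthogonal $u_j$, is useless here, because one proximal step at the origin reveals the direction of $\sum_ju_j$. We add to its slopes components that hide the later pieces from a proximal step but have a small $\ell_q$-norm.

Let $u_1,\dots,u_T,v_1,\dots,v_T$ be mutually orthogonal vectors of the same length $a$. Put
$$y_j:=v_j+2\sum_{l<j}v_l,\qquad g_j:=u_j+y_j.\tag{5}$$
Then $\langle g_j,g_l\rangle=(4l-2)a^2$ for all $j\ge l$, including $j=l$. Consequently,
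$$\langle g_j-g_t,g_l\rangle=0\qquad\text{whenever }l\le t\le j.\tag{6}$$
Thus a displacement of any length in the span of $g_1,\dots,g_t$ changes all the linear pieces with index at least $t$ by the same amount.

For a function given as a maximum of finitely many pieces, a query with $\gamma=0$ will be answered by a fixed subgradient of the first piece that attains the maximum. In the next proof, the adaptive choice of order and signs goes back to [16]. The freezing of coordinates is a device from discrepancy theory (compare [3]).

**Lemma 4.1.** *Let $\mathbb R^n=X\oplus Y$ be a splitting into coordinate subspaces with $k:=\dim Y\ge8T$. Let $h_1,\dots,h_T\in X$ be orthogonal vectors of length $a>0$. Consider a deterministic procedure that makes $T$ queries $(w_t,\gamma_t)$ to a function. Then there are a signed permutation $u_1,\dots,u_T$ of the $h_j$ and vectors $y_1,\dots,y_T\in Y$ with*
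$$\|y_j\|_\infty\le7a\sqrt{T/k}\tag{7}$$
*such that, on the function $f:=\max_{j\le T}\langle u_j+y_j,\cdot\rangle$, the last query satisfies $\langle u_T,w_T\rangle\ge0$.*

*Proof.* We choose $u_t$ and $v_t$ after receiving the $t$-th query. Among the vectors $\pm h_j$ whose index has not yet been used, let $u_t$ maximize $\langle\cdot,w_t\rangle$. This ensures that
$$\langle u_t,w_t\rangle\ge0\quad\text{and}\quad\langle u_j-u_t,w_t\rangle\le0\quad\text{for }j>t.\tag{8}$$

To choose $v_t$, put $b:=a\sqrt{2/k}$ and $V_t:=\sum_{l\le t}v_l$. Let $J_t$ be the set of coordinates at which $V_{t-1}$ has modulus at least $b\sqrt{2T}$. Since $\|V_{t-1}\|^2\le Ta^2$, we have $|J_t|\le k/4$. Let $M_t$ consist of the vectors in $Y$ that vanish on $J_t$ and are orthogonal to $w_1,\dots,w_t,v_1,\dots,v_{t-1}$. Then
$$\dim M_t\ge k-k/4-2T\ge k/2.$$

An extreme point of $M_t\cap bB_\infty$ has at least $\dim M_t$ entries of modulus $b$. Otherwise it could be perturbed in both directions along a nonzero vector of $M_t$ vanishing at those entries. Its length is therefore at least $a$. We scale it down to length $a$ and call the result $v_t$.

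By induction, $\|V_t\|_\infty\le b(\sqrt{2T}+1)$. Hence the vectors $y_t=V_{t-1}+V_t$ from (5) satisfy (7).

We answer the $t$-th query using $f^{(t)}:=\max_{j\le t}\langle g_j,\cdot\rangle$. The point returned has the form $z_t=w_t-\gamma_t\zeta_t$ with $\zeta_t\in\operatorname{conv}\{g_1,\dots,g_t\}$. For $j>t$ the vector $y_j-y_t$ lies in the span of $v_t,\dots,v_j$, which is orthogonal to $w_t$. By (6) and (8),
$$\langle g_j-g_t,z_t\rangle=\langle g_j-g_t,w_t\rangle=\langle u_j-u_t,w_t\rangle\le0.$$
So $f(z_t)=f^{(t)}(z_t)$. As $f\ge f^{(t)}$, it follows that $\zeta_t\in\partial f(z_t)$. The first maximal piece at $z_t$ is also the same for both functions. All answers are therefore those of $f$, and (8) completes the proof. □

**Theorem 4.2.** *Let $p\in[1,\infty]$, $m\ge2$ and $1\le N\le n/32$. Define*
$$R_p(n,N):=\min\Big\{N^{-1/\max\{2,p\}},\ \frac1N\Big(\frac nN\Big)^\theta\Big\}.$$
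*Then $\mathcal E_p(n,m,N)\ge R_p(n,N)/400$. This holds with $C=B_p$, even if all summands but one are known to the method.*

*Proof.* Let $T:=N+1$, so that $n\ge16T$. We shall choose the data of Lemma 4.1 so that
$$\|h_j\|_q\le1,\qquad7a\sqrt T\,k^{1/q-1/2}\le1.\tag{9}$$
By (7), this gives $\|y_j\|_q\le1$. Set
$$f_1:=f/4,\qquad f_2:=\|P_Y\cdot\|_p/4,\qquad f_i:=0\quad(i>2).$$
These functions are admissible with $L_1=1/2$, $L_2=1/4$ and sufficiently small remaining $L_i$.

Only $f_1$ is unknown, and a query $(w,\gamma)$ to it amounts to the query $(w,\gamma/4)$ to $f$. We may assume that the method makes exactly $N$ such queries. We append $(\hat x,0)$ as the $T$-th query and apply Lemma 4.1.

Hölder's inequality gives $4F(x)\ge\max_j\langle u_j,x\rangle$ for all $x$, so $F(\hat x)\ge0$. Put $\bar u:=\sum_ju_j$. Evaluating $F$ at $-\bar u/\|\bar u\|_p\in B_p$, we obtain
$$F(\hat x)-\min_{B_p}F\ge\frac{a^2}{4\|\bar u\|_p}.\tag{10}$$

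*The case $p\le2$.* Let $d:=\dim X$ be a power of two with $2T\le d<4T$. Then $k=n-d\ge3n/4\ge8T$. Take
$$h_j:=a\,d^{-1/2}(H_j,-H_j),$$
where the $H_j$ are distinct rows of a Hadamard matrix of order $d/2$. Since $\|h_j\|_q=ad^{-\theta}$, condition (9) holds for $a:=\min\{d^\theta,\ k^\theta/(7\sqrt T)\}$. As $\|\bar u\|_p\le d^\theta a\sqrt T$, the right-hand side of (10) is at least
$$\frac14\min\Big\{T^{-1/2},\ \frac{(k/d)^\theta}{7T}\Big\}.$$

*The case $p>2$.* Let $k:=8T$ and $s:=\lfloor n/T\rfloor-8\ge7n/(16T)$. Take as $h_j$ the indicator vectors of $T$ disjoint blocks of $s$ coordinates of $X$, multiplied by $as^{-1/2}$. Since $\|h_j\|_q=as^\theta$, condition (9) holds for $a:=\min\{s^{-\theta},\ k^{-\theta}/(7\sqrt T)\}$. Now $\|\bar u\|_p=as^{-\theta}T^{1/p}$ and $\theta+1/p=1/2$. So the right-hand side of (10) equals
$$\frac14\min\Big\{T^{-1/p},\ \frac{(s/8)^\theta}{7T}\Big\}.$$

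Both $k/d$ in the first case and $s/8$ in the second are at least $n/(19T)$. The assertion follows from $T\le2N$, $\theta\le1/2$ and $56\sqrt{38}<400$. □

Using $N$ subgradients of $F$, mirror descent has error $O(\sqrt{\log(2n)/N})$ for $p\le2$ and $O(N^{-1/p})$ for $p\ge2$, with absolute constants [16]. For $p=\infty$ this is the trivial bound. Together with Corollary 3.6 and Theorem 4.2, this gives our main result.

**Corollary 4.3.** *There is an absolute constant $c$ such that, for all $p\in[1,\infty]$, $m\ge2$ and $1\le N\le n/32$,*
$$\frac1{400}R_p(n,N)\le\mathcal E_p(n,m,N)\le c\,m_p^\theta\log(2n)\,R_p(n,N).$$

**Remark 4.4.** The two terms in $R_p$ coincide at $n=N^{2/(2-p)}$ for $p<2$ and at $n=N^{(3p-4)/(p-2)}$ for $p>2$, which means $n=N^3$ for $p=\infty$. In larger dimensions, Euclidean proximal points improve on subgradients by at most a logarithmic factor.

**Remark 4.5.** As in [5], our proximal points do not incorporate the constraint set. The lower bound does not depend on the presence of a constraint. Take $m=2$ and add $\max\{0,\|\cdot\|_p-1\}/4$ to $f_2$. The original objective is positively homogeneous and at least $-\|\cdot\|_p/4$, so the new one attains its minimum over $\mathbb R^n$ in $B_p$. Estimate (10) holds for this unconstrained problem as well.

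## 5 A lower bound for stochastic methods

The construction above reacts to the queries, so it does not cover stochastic algorithms such as those of [5, 6]. For these we draw the vectors in (5) at random. Since queries may be arbitrarily large, we separate the pieces by multiples of the Euclidean norm, a device used in [10] for a first-order oracle. It is compatible with proximal steps because the gradient of this norm is radial.

**Theorem 5.1.** *For every $p\in(1,\infty]\setminus\{2\}$ there is $\kappa_p>0$ with the following property. Let $m\ge2$, $N\ge1$, $n\ge(2N)^{\kappa_p}$, $C=B_p$, $L_1=1/2$ and $L_2=1/4$. Then every stochastic method with at most $N$ queries per summand has, on some instance of Problem 3.1, expected error at least*
$$\tfrac1{34}N^{-1/\max\{2,p\}}.$$

*Proof.* Let $T:=N+1$. We use orthogonal coordinate subspaces $X$ and $Y$, and write $P:=P_{X\oplus Y}$. The space $Y$ is the sum of $T$ disjoint coordinate blocks $Y_j$ of dimension $s'$, with their standard bases. The space $X$ contains mutually orthogonal subspaces $X_1,\dots,X_T$ of dimension $s$, each with a fixed orthonormal basis.

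Let $u_j\in X_j$ and $v_j\in Y_j$ be the sums of the respective basis vectors with independent uniform signs, scaled to length $a$. Define $y_j,g_j$ by (5), and put $\bar u:=\sum_ju_j$.

*Step 1: choice of parameters.* We need a number $\eta\in(0,1/(16T^{3/2})]$ such that
$$\eta^2\min\{s,s'\}\ge2\log(8T^2),\tag{11}$$
and such that, for all signs and all $x$,
$$\|u_j\|_q\le1,\quad\|y_j\|_q\le1,\quad8\eta aT\|Px\|\le\|x\|_p,\quad\frac{a^2}{\|\bar u\|_p}\ge T^{-1/\max\{2,p\}}.\tag{12}$$
Put $s_0:=1024T^4$, and note that $s_0/(256T^3)=4T\ge2\log(8T^2)$.

For $p>2$, let the $X_j$ be coordinate blocks filling $X$, and set
$$\eta:=\frac1{16T^{3/2}},\qquad s':=s_0,\qquad s:=\lceil(2T)^{1/\theta}s_0\rceil,\qquad a:=s^{-\theta}.$$
Then (11) holds. Conditions (12) follow from
$$\|u_j\|_q=1,\quad\|y_j\|_q\le2Tas_0^\theta,\quad\|Px\|\le(2Ts)^\theta\|x\|_p,\quad\|\bar u\|_p=a^2T^{1/p}.$$

For $1<p<2$, let $d\in[T,2T)$ be a power of two and $X:=\mathbb R^d\otimes\mathbb R^s$. Give $X_j$ the basis $d^{-1/2}H_j\otimes e_l$, $l\le s$, where the $H_j$ are distinct rows of a Hadamard matrix of order $d$ and the $e_l$ are the standard unit vectors. Set
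$$s:=\lceil s_0^{q/2}\rceil,\qquad\eta:=\frac{s^{-\theta}}{16T^{3/2}},\qquad a:=(ds)^\theta,\qquad s':=\lceil(2Ta)^{1/\theta}\rceil.$$
Then (11) holds, since $s'\ge s$ and $1-2\theta=2/q$. Conditions (12) follow from
$$\|u_j\|_q=1,\quad\|y_j\|_q\le2Ta(s')^{-\theta},\quad8\eta aT=\frac{d^\theta}{2\sqrt T}\le1,\quad\|\bar u\|_p\le a^2\sqrt T.$$

In both cases $\dim(X\oplus Y)\le(2N)^{\kappa_p}$ for a suitable $\kappa_p$.

*Step 2: the instance.* Define
$$f(x):=\max_{j\le T}\big\{\langle g_j,x\rangle+8\eta a(T+1-j)\|Px\|\big\},$$
and let $f^{(t)}$ be the maximum of the first $t$ pieces. By (12), $f$ is $3$-Lipschitz continuous with respect to $\|\cdot\|_p$. Take $f_1:=f/6$, $f_2:=\|P_Y\cdot\|_p/6$ and $f_i:=0$ for $i>2$. As before, we regard queries to $f_1$ as queries to $f$.

Fix the random seed of the method. Consider the auxiliary run in which the $t$-th query $(w_t,\gamma_t)$ is answered using $f^{(t)}$, and let $w_T$ be its output. If the answers fit no instance, the method may continue in any fixed way. In this run $w_t$ depends only on $(u_l,v_l)_{l<t}$.

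Conditionally on these vectors, Hoeffding's inequality and (11) show that each of the inequalities
$$|\langle u_j,w_t\rangle|\le\eta a\|P_{X_j}w_t\|,\qquad|\langle v_j,w_t\rangle|\le\eta a\|P_{Y_j}w_t\|\qquad(t\le j\le T)\tag{13}$$
fails with probability at most $1/(4T^2)$. There are at most $2T^2$ of them, so all hold with probability at least $1/2$. We assume from now on that they do.

*Step 3: the auxiliary run is the true run.* Let $z_t$ be the point returned for the $t$-th query. As in Lemma 4.1, it suffices to show that no piece with index $j>t$ exceeds the $t$-th piece at $z_t$.

If $Pz_t=0$, all pieces vanish there. Otherwise every subgradient of $f^{(t)}$ at $z_t$ is the sum of some $g\in\operatorname{conv}\{g_1,\dots,g_t\}$ and a nonnegative multiple of $Pz_t$. Hence $Pz_t$ is a positive multiple of
$$x':=Pw_t-\gamma_tg$$
for such a $g$.

For $l\ge t$, the vectors $P_{X_l}x'$ and $P_{X_l}w_t$ differ by a multiple of $u_l$. By (13),
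$$\|x'\|\ge\operatorname{dist}(P_{X_l}w_t,\mathbb Ru_l)\ge\sqrt{1-\eta^2}\,\|P_{X_l}w_t\|\ge\tfrac12\|P_{X_l}w_t\|.$$
Therefore $|\langle u_l,w_t\rangle|\le2\eta a\|x'\|$, and the same argument applies to $v_l$.

For $j>t$, the vector $g_j-g_t$ is a combination of the $u_l$ and $v_l$ with $l\ge t$. The moduli of its coefficients sum to $2+2(j-t)\le4(j-t)$. With (6) we obtain
$$\langle g_j-g_t,x'\rangle=\langle g_j-g_t,w_t\rangle\le8\eta a(j-t)\|x'\|.$$
By positive homogeneity, this is the required comparison of the pieces at $z_t$.

*Step 4: the error.* By (12) and (13),
$$6F(w_T)\ge\langle u_T,w_T\rangle+8\eta a\|Pw_T\|\ge0.$$
On the other hand,
$$6F\Big(-\frac{\bar u}{\|\bar u\|_p}\Big)=-\frac{a^2(1-8\eta T^{3/2})}{\|\bar u\|_p}\le-\tfrac12T^{-1/\max\{2,p\}}.$$
For every seed, the error averaged over the signs is thus at least $T^{-1/\max\{2,p\}}/24$. We average over the seed, fix a worst choice of signs, and use $T\le2N$. □

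## 6 Applications

We consider three special geometries. The first is the one that prompted our question.

### 6.1 The simplex

Let $\Delta:=\{x\in\mathbb R^n:x\ge0,\ \sum_jx_j=1\}$. On $\Delta$ the second summand in Theorem 4.2 is linear, so it can be absorbed into the first.

**Corollary 6.1.** *For $p=1$, $C=\Delta$, $m=1$, $L_1=1$ and $1\le N\le n/32$, the optimal worst-case error of a deterministic method lies between*
$$\tfrac1{400}\min\{N^{-1/2},\ \sqrt n\,N^{-3/2}\}\qquad\text{and}\qquad c\log(2n)\min\{N^{-1/2},\ \sqrt n\,N^{-3/2}\}.$$

*Proof.* The upper bound follows from Corollary 3.6 and the rate of mirror descent.

For the lower bound, take the data from the proof of Theorem 4.2 with $p=1$. Let $\mathbf 1_Y$ be the indicator vector of the coordinates of $Y$, and set
$$F:=\tfrac14\big(f+\langle\mathbf 1_Y,\cdot\rangle\big).$$
This function is $3/4$-Lipschitz continuous. A query $(w,\gamma)$ to it amounts to the query $(w-\gamma\mathbf 1_Y/4,\gamma/4)$ to $f$, so Lemma 4.1 applies. Since $\|y_j\|_\infty\le1$, we have $4F\ge\max_j\langle u_j,\cdot\rangle$ on $\Delta$. Thus $F(\hat x)\ge0$.

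The vector $\bar u$ has the form $(b,-b)$. Let $b_+$ and $b_-$ be the positive and negative parts of $b$, and put $x^*:=(b_-,b_+)/\|b\|_1\in\Delta\cap X$. Then $\langle u_j,x^*\rangle=-a^2/\|\bar u\|_1$ for every $j$. Hence (10) holds with $\Delta$ in place of $B_1$. □

For $1/n\le\varepsilon\le10^{-3}$, the number of queries needed to reach accuracy $\varepsilon$ is therefore
$$\min\{\varepsilon^{-2},\ n^{1/3}\varepsilon^{-2/3}\},$$
up to logarithmic factors. In the worst case, a Euclidean Moreau envelope begins to help a deterministic method on the simplex only after about $\sqrt n$ steps. This holds for any mirror map, smoothing parameters and acceleration scheme.

### 6.2 The cube

**Corollary 6.2.** *For $p=\infty$, $C=B_\infty$, $m=1$, $L_1=1$ and $1\le N\le n/32$, the optimal worst-case error of a deterministic method lies between*
$$\tfrac1{400}\min\{1,\ \sqrt n\,N^{-3/2}\}\qquad\text{and}\qquad c\log(2n)\min\{1,\ \sqrt n\,N^{-3/2}\}.$$

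*Proof.* The upper bound follows from Corollary 3.6 and the trivial bound $2$.

For the lower bound, take the data from the proof of Theorem 4.2 with $p=\infty$. By (7) and (9), $\|y_j\|_\infty\le1/k$. Set
$$F(x):=\tfrac14\big(f(x+\mathbf 1_Y)+k^{-1}\langle\mathbf 1_Y,x+\mathbf 1_Y\rangle\big).$$
This function is $3/4$-Lipschitz continuous, and each query to it amounts to one query to $f$. On $B_\infty$ we have $P_Y(x+\mathbf 1_Y)\ge0$, so $4F(x)\ge\max_j\langle u_j,x\rangle$. Comparing $\hat x$ with $-\bar u/\|\bar u\|_\infty-\mathbf 1_Y$ gives (10). □

A small constant accuracy on the cube thus takes $n^{1/3}$ proximal steps, up to a logarithmic factor. With subgradients alone, of order $n$ queries are necessary [16].

### 6.3 Proximal steps in a badly scaled metric

Let $\kappa\ge1$ and $\mathbb R^n=X\oplus Y$, where both coordinate subspaces have dimension at least $8(N+1)$. Replace the $\ell_p$-norm in Problem 3.1 by
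$$\big(\|P_Xx\|^2+\kappa\|P_Yx\|^2\big)^{1/2}.$$
The problem is now Euclidean, but its metric has condition number $\kappa$ relative to that of the proximal steps.

**Corollary 6.3.** *For $m\ge2$, the optimal worst-case error of a deterministic method is $\min\{N^{-1/2},\sqrt\kappa/N\}$, up to absolute constants.*

*Proof.* The subgradient method in the metric of the problem gives $O(N^{-1/2})$. Theorem 3.5 gives $4\sqrt\kappa/N$, since $r_N(C)\le1$ and $r_N(U)\le\sqrt\kappa$.

For the lower bound, apply Lemma 4.1 with $T=N+1$ and $a:=\min\{1,\sqrt\kappa/(7\sqrt T)\}$. By (7), both $u_j$ and $y_j$ have dual norm at most $1$. With $f_1:=f/4$ and $f_2:=\sqrt\kappa\|P_Y\cdot\|/4$, the argument for (10) gives an error of at least $a/(4\sqrt T)$. □

## 7 Conclusions

For a fixed number of summands and $N\le n/32$, we have determined up to one logarithm the deterministic complexity of convex Lipschitz optimization with Euclidean proximal steps in every $\ell_p$ geometry. For $p\ne2$ there are two regimes. In moderate dimension, the classical smoothing rate can be improved by the factor $N^\theta$. Beyond an explicit polynomial dimension, mirror descent with subgradients is already essentially optimal.

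Some questions remain. We do not know whether the logarithm, or the factor $m^\theta$ for $p>2$, is necessary. Theorem 5.1 covers neither $p=1$ nor moderate dimensions, where randomization might help. Finally, Algorithm 3.4 is designed to save queries, and its centres are expensive to compute. It would be useful to attain its rate with steps as cheap as those of mirror descent.
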